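\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Polynomial Inversion of Nonlinear Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse of a matrix is a polynomial in that matrix. Gofer and Gilboa asked whether a nonlinear operator, such as a neural network, can be approximately inverted in the same way, by a linear combination of its forward iterates. This work answers the question for real-analytic operators.

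We first prove a nonlinear Cayley-Hamilton theorem. For every analytic diffeomorphism of $\RR^n$, on every compact set whose orbits converge to attracting cycles, the inverse is within $\epsilon$ of a polynomial of degree $O(\log^n(1/\epsilon))$ in the operator. This degree is optimal. We then construct a single sequence of polynomials that inverts every Lipschitz analytic diffeomorphism, in every dimension, after centering and almost any sufficiently strong damping. For contractions with a symmetric Jacobian at the fixed point, we obtain a rate that does not depend on the dimension.

Next, we prove converses. In an open and dense class of analytic diffeomorphisms that map a ball into its interior, polynomial inversion on the ball is possible if and only if all its orbits converge to one attracting fixed point. Positive entropy excludes it even in mean square. The positive results extend to Drazin and left-Drazin inverses of non-invertible networks, but fail for ReLU networks.
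\end{abstract}

\section{Introduction}
Applying an operator is usually much easier than inverting it. For an invertible $n\times n$ matrix $T$, the Cayley-Hamilton theorem reduces the second task to the first, since $T^{-1}$ is a linear combination of $I,T,\ldots,T^{n-1}$. The Drazin inverse of a singular matrix is also a polynomial in the matrix \cite{drazin}.

Gofer and Gilboa \cite{gg} carried this idea over to nonlinear operators, where powers stand for iterates. They showed that an operator with a \emph{vanishing polynomial}, namely, a linear relation among its iterates, has a generalized inverse that is a polynomial in the operator. Such relations had been studied for polynomial maps by Furter and Maubach \cite{fm}. They are exceptional: as shown in \cite{gg}, no real polynomial function of degree above one has any. The question that motivates this part of \cite{gg}, and is left open there, is therefore one of approximation. Is the inverse, or a generalized inverse, of a network a \emph{limit} of polynomials in the network?

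Several lines of research come close to this question. Classical formulas express fractional and negative iterates of a formal power series in one variable through its positive iterates; see Beauduin \cite{beauduin}. These identities hold coefficient by coefficient at the fixed point. Richardson extrapolation and its relatives \cite{sidi} form linear combinations of iterates in order to find their limit. Near an attracting fixed point, the iterates of an analytic map may be expanded in eigenfunctions of the Koopman operator $f\mapsto f\circ T$; see Mezi\'c \cite{mezic}. In general, this expansion diverges away from the fixed point. Koltai and Kunde \cite{kk} studied mean-square linear prediction for measure-preserving systems. They characterized it by Szeg\H{o}'s condition and proved it for generic transformations and generic $L^2$ observables. Finally, residual networks are inverted in practice by a fixed-point iteration \cite{behrmann}. That iteration needs $T-I$ to be a contraction, and it is not a polynomial in $T$. We are not aware of an earlier convergence theorem for polynomial inversion throughout a basin of attraction.

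Our contributions are as follows.
\begin{enumerate}
\item The inverse of any analytic diffeomorphism of $\RR^n$ is approximated by polynomials of degree $N$ with error $O(\exp(-cN^{1/n}))$, on any compact set that is attracted to attracting cycles (Theorem~\ref{thm:main}). No monotonicity, closeness to the identity, or non-resonance is assumed. An explicit operator has a matching lower bound (Theorem~\ref{thm:lower}).
\item The polynomials can be chosen once and for all. One sequence serves all dimensions and all operators whose Jacobian at the fixed point avoids a null set of matrices (Theorem~\ref{thm:universal}). The exceptional set cannot be made empty.
\item For contractions with a symmetric Jacobian at the fixed point, the number of forward applications is polynomial in $1/\epsilon$ and independent of the dimension (Theorem~\ref{thm:dimfree}).
\item The assumption on the dynamics is typically necessary, which yields a characterization of polynomial invertibility (Theorem~\ref{thm:iff}). Positive entropy is an obstruction even in mean square (Theorem~\ref{thm:entropy}).
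\item We obtain Drazin and left-Drazin inverses of non-invertible analytic operators, and show that ReLU networks behave in the opposite way (Section~\ref{sec:tests}).
\end{enumerate}

\noindent{\bf Definitions and notation.}
\emph{Analytic} means real-analytic. An \emph{analytic diffeomorphism} is an analytic bijection of $\RR^n$ with an analytic inverse. For a real polynomial $p(x)=\sum_k p_kx^k$ we write $p(T)=\sum_kp_kT^k$, where $T^k$ is the $k$-th iterate, and $\|p\|_1=\sum_k|p_k|$. Vector norms are Euclidean, and $\|F\|_K=\sup_{v\in K}\|F(v)\|$. A fixed point $v_*$ is \emph{attracting} if the spectral radius of the Jacobian $DT(v_*)$ is less than one. Its \emph{basin} is the open set of points whose orbits converge to it. An \emph{attracting cycle} is the orbit of an attracting fixed point of a power of $T$. For $\alpha\in\NN^n$, where $0\in\NN$, we write $z^\alpha=\prod_jz_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. The letter $C$ denotes constants that may change from line to line.

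\section{Analytic Operators with an Attracting Fixed Point}
\begin{definition}[Polynomial invertibility]
For a homeomorphism $T$ of $\RR^n$ and a compact set $K$, let
\[
E_N(T,K)=\inf\{\|p(T)-T^{-1}\|_K:\deg p\le N\}.
\]
We say that $T$ is \emph{polynomially invertible} on $K$ if $E_N(T,K)\to0$.
\end{definition}
Note that the coefficients are scalars, and are the same for all points of $K$.

\subsection{A Motivating Example: One Dimension}
Suppose that $T(h(z))=h(\lambda z)$, where $0<\lambda<1$ and $h(z)=\sum_jh_jz^j$. Then for small $z$ and any polynomial $\pi$,
\[
\pi(T)(h(z))=\sum_j\pi(\lambda^j)h_jz^j.
\]
If $\pi(x)=xp(x)$ equals one at many of the points $\lambda^j$, and is moderate at the rest, then $p(T)\circ T\approx I$ near the fixed point.

Two difficulties arise in general. First, the series diverges away from the fixed point. Second, in higher dimensions the powers $\lambda^j$ become products of eigenvalues. These may coincide, nearly coincide, and approach zero from all directions. We will handle the first difficulty by a summation method whose multiplier is a \emph{step function of the modulus} of the eigenvalue. Such a multiplier is locally constant, which will take care of the second.

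\subsection{The Normal Form}
We use the Poincar\'e-Dulac theorem in the following form.

\begin{theorem}[{\cite{sternberg}, \cite[Chapter~5]{arnold}}]\label{thm:pd}
Let $T$ be analytic near an attracting fixed point $v_*$, and let $DT(v_*)$ be invertible, with eigenvalues $\lambda_1,\ldots,\lambda_n$ listed in the order of a real Jordan form. Put
\[
\omega_j=-\log|\lambda_j|,\qquad \delta_t=\operatorname{diag}(e^{-t\omega_1},\ldots,e^{-t\omega_n}).
\]
There is an analytic local diffeomorphism $h$ with $h(0)=v_*$ such that $G=h^{-1}Th$ is a polynomial map, has that Jordan form as its linear part, and commutes with every $\delta_t$.
\end{theorem}

The usual statement is that $G$ contains only resonant terms, and a resonance $\lambda_j=\lambda^\alpha$ implies $\omega_j=\alpha\cdot\omega$. The normalization can be done over $\RR$, since the resonant and non-resonant spaces are invariant under complex conjugation.

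The local inverse of $G$ commutes with $\delta_t$, so it is polynomial too, and $G$ is a bijection of $\RR^n$. Since $G^k=\delta_{-t}G^k\delta_t$, the iterates $G^k$ tend to zero exponentially fast, uniformly on compact sets. If $T$ is an analytic diffeomorphism, then the formula $h=T^{-k}hG^k$ extends $h$ analytically to all of $\RR^n$, with $Th=hG$. Every compact subset of the basin is then of the form $h(Z)$ with $Z$ compact.

We call $\alpha\cdot\omega$ the \emph{weight} of $z^\alpha$. Let $\mathcal P_D$ be the span of the monomials of weight at most $D$, so $\dim\mathcal P_D=O(D^n)$. The linear operator $Uf=f\circ G$ preserves the span of the monomials of each weight $s$. It is block triangular with respect to the ordinary degree, with diagonal blocks induced by the linear part of $G$. Hence its eigenvalues on this span are the numbers $\lambda^\alpha$ with $\alpha\cdot\omega=s$, \emph{all of which have modulus $e^{-s}$}.

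For a function $H$ that is analytic near $0$, let $H_s$ be the part of weight $s$ of its Taylor series. Write $H_{\le D}=\sum_{s\le D}H_s$ and $H_{>D}=H-H_{\le D}$.

\begin{definition}
A series $g(t)=\sum_sa_se^{-st}$, with real coefficients and exponents $s\ge0$ tending to infinity, is \emph{$R$-admissible} if $\sum_s|a_s|e^{-Rs}\le R$ and $g$ continues holomorphically, with $|g|\le R$, to the $1/R$-neighborhood of $[0,\infty)$ in $\CC$.
\end{definition}

\begin{lemma}\label{lem:setting}
Let $Z\subset\RR^n$ be compact, and let $H$ be a real-valued analytic function on a neighborhood of $Z^*=\{\delta_tz:t\ge0,\ z\in Z\}\cup\{0\}$.
\begin{enumerate}
\item For every large $R$ and all $z\in Z$, the series $\sum_sH_s(z)e^{-st}$ is $R$-admissible, and its continuation equals $H(z)$ at $t=0$.
\item There are $c\in(0,1]$, $C$ and $k_0$ such that $|H_{>D}(G^kz)|\le Ce^{-ckD}$ for all $z\in Z$, $k\ge k_0$ and $D\ge0$.
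\end{enumerate}
\end{lemma}
\begin{proof}
Fix a closed polydisc $Q$ about $0$ on which the Taylor series of $H$ converges absolutely, and note that $H_s(\delta_tz)=e^{-st}H_s(z)$.

For part~1, we have $\delta_RZ\subset Q$ for large $R$, and the sum of the series is $H(\delta_tz)$ for $t\ge R$. The function $H$ has a bounded holomorphic extension to a complex neighborhood of the compact set $Z^*$. For $t\ge0$ and small $u\in\CC$, the point $\delta_{t+u}z$ is within $C|u|$ of $Z^*$. This gives the continuation.

For part~2, if $c$ is small and $k$ is large, then $y=\delta_{-ck}G^kz\in Q$, and $H_{>D}(G^kz)=\sum_{s>D}e^{-cks}H_s(y)$.
\end{proof}

For a polynomial $\pi$ divisible by $x^{k_0}$ and for $z\in Z$, we will use the decomposition
\begin{equation}\label{eq:split}
\sum_k\pi_kH(G^kz)=\big(\pi(U)H_{\le D}\big)(z)+\sum_k\pi_kH_{>D}(G^kz).
\end{equation}

\subsection{Summation of the Divergent Expansion}
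Recovering an analytic continuation from the partial sums of a divergent series is an idea of Borel, Mittag-Leffler and M.~Riesz (see \cite{hardy}). We need a version with exponential accuracy, in which the truncation points can be moved.

\begin{lemma}\label{lem:sum}
For every integer $R\ge1$ there is $B=B(R)\ge2$ with the following property. Let $d\ge B$, $L=\lceil e^{(R+1)d}\rceil$ and $\Delta=d/L$. There are real numbers $\kappa_0,\ldots,\kappa_{L-1}$ with $\sum_j|\kappa_j|\le e^d$ such that
\[
\Big|g(0)-\sum_j\kappa_j\sum_{s<\sigma_j}a_s\Big|\le e^{-d/B}
\]
for every $R$-admissible $g$ and every choice of $\sigma_j\in[j\Delta,(j+1)\Delta]$.
\end{lemma}
\begin{proof}
Write $A(\sigma)=\sum_{s<\sigma}a_s$. We have $\sum_{s<\sigma}|a_s|\le Re^{R\sigma}$, and
\[
g(t)=t\int_0^\infty A(\sigma)e^{-\sigma t}\,d\sigma\qquad(\re t>R).
\]
Let $\varphi$ map the unit disc conformally onto the $1/R$-neighborhood of $[0,\infty)$, with $\varphi(0)=R+2$. Put $u_0=\varphi^{-1}(0)$, and fix $r\in(0,1)$ such that $\re\varphi\ge R+1$ on $|u|=r$. For $m\ge1$ define
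\[
\kappa(\sigma)=\re\frac1{2\pi\ii}\oint_{|u|=r}\varphi(u)e^{-\sigma\varphi(u)}\sum_{l=0}^{m-1}\frac{u_0^l}{u^{l+1}}\,du.
\]
By Cauchy's formula, $\int_0^\infty\kappa A$ is the real part of the $m$-term Taylor sum of $g\circ\varphi$, evaluated at $u_0$. It thus differs from the real number $g(0)$ by at most $R|u_0|^m/(1-|u_0|)$.

We have $|\kappa(\sigma)|\le C_0^me^{-(R+1)\sigma}$ for some $C_0=C_0(R)\ge2$. Take $m=\lfloor d/(2\log C_0)\rfloor$, so that $C_0^m\le e^{d/2}$, and let $\kappa_j$ be the integral of $\kappa$ over $[j\Delta,(j+1)\Delta]$. The bound on $\sum_j|\kappa_j|$ follows. Dropping the integral over $\sigma>d$ costs at most $Re^{-d/2}$. Replacing $A(\sigma)$ by $A(\sigma_j)$ on the $j$-th interval, for all $j$, costs at most
\[
\Delta e^{d/2}\sum_{s<d}|a_s|\le Rde^{-d/2}.
\]
All three errors are exponentially small in $d$, with constants depending only on $R$.
\end{proof}

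Suppose that no $\sigma_j$ is a weight, and consider the step function
\begin{equation}\label{eq:step}
f(x)=\sum_j\kappa_j\,\mathbb I\{|x|>e^{-\sigma_j}\},\qquad x\in\CC.
\end{equation}
It is holomorphic near the spectrum of $U$ on $\mathcal P_D$. The $j$-th indicator, applied to $U$, is the projection onto the weights below $\sigma_j$. Lemmas~\ref{lem:setting} and~\ref{lem:sum} therefore give, for $D\ge d$,
\begin{equation}\label{eq:target}
\|f(U)H_{\le D}-H\|_Z\le e^{-d/B}.
\end{equation}

\section{A Cayley-Hamilton Theorem for Analytic Operators}
We now replace $f$ by a polynomial of low degree that vanishes at zero. It is built from the characteristic polynomial of $U$.

\begin{lemma}\label{lem:poly}
In the setting of Lemma~\ref{lem:setting}, there is a constant $B$ such that for every large $d$ there is a real polynomial $\pi$ of degree $O(d^n)$, divisible by $x^{k_0+2}$, with
\[
\Big\|\sum_k\pi_k\,H\circ G^k-H\Big\|_Z\le2e^{-d/B}.
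\]
One polynomial can serve any given finite collection of triples $(G,H,Z)$.
\end{lemma}
\begin{proof}
Take an integer $R$ and a constant $c$ from Lemma~\ref{lem:setting}, and take $B,\Delta,\kappa_j$ from Lemma~\ref{lem:sum}. Let $D=4d/c$. Let $\chi$ be the characteristic polynomial of $U$ on $\mathcal P_D$, and let $J=\deg\chi=O(d^n)$. For a finite collection, use the worst constants and the direct sum of the operators $U$.

Put $\sigma_j=(j+\theta)\Delta$, where $\theta\in(0,1)$ is chosen so that each $\sigma_j$ is at distance at least $\Delta/(4J)$ from every weight $s\le D$. This is possible, since each of the at most $J$ weights excludes a set of $\theta$ of measure at most $1/(2J)$. Let
\[
A_j=\{\zeta\in\CC:e^{-\sigma_j}<|\zeta|<2\}.
\]
Since $e^{-(R+1)d}\le\Delta\le1$, for large $d$ the distance from $\partial A_j$ to the roots of $\chi$ is at least
\[
e^{-d}\Delta/(8J)\ge\gamma:=e^{-(R+3)d}.
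\]
Set $M=(R+4)J$, which tends to infinity with $d$, and define
\begin{equation}\label{eq:pi}
\pi(x)=x^M\sum_j\frac{\kappa_j}{2\pi\ii}\int_{\partial A_j}\frac{\chi(\zeta)-\chi(x)}{\zeta-x}\,\frac{d\zeta}{\zeta^M\chi(\zeta)}.
\end{equation}
This polynomial is real by symmetry, and its degree is less than $M+J$. By the Cayley-Hamilton theorem $\chi(U)=0$, so
\[
\pi(U)=\sum_j\frac{\kappa_j}{2\pi\ii}\,U^M\int_{\partial A_j}\zeta^{-M}(\zeta-U)^{-1}\,d\zeta=f(U).
\]

By \eqref{eq:target}, it remains to bound the last sum in \eqref{eq:split}. The roots of $\chi$ lie in the closed unit disc, so $\|\chi\|_1\le2^J$. For $|\zeta|\le2$, the difference quotient in \eqref{eq:pi}, as a polynomial in $x$, thus has $\|\cdot\|_1$-norm at most $4^J$. On $\partial A_j$ we have $|\chi(\zeta)|\ge\gamma^J$ and $|\zeta|\ge e^{-d}$. Therefore,
\begin{equation}\label{eq:coeff}
\|\pi\|_1\le3e^de^{dM}(4/\gamma)^J\le e^{3dM}.
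\end{equation}
Only indices $k\ge M$ occur. By part~2 of Lemma~\ref{lem:setting}, the sum is at most $Ce^{3dM}e^{-cMD}=Ce^{-dM}$, which is less than $e^{-d/B}$ for large $d$.
\end{proof}

\begin{theorem}[Nonlinear Cayley-Hamilton]\label{thm:main}
Let $T$ be an analytic diffeomorphism of $\RR^n$, and let $K$ be a compact set such that the orbit of each of its points converges to an attracting cycle. There are $C,c>0$ such that for all $N$,
\[
E_N(T,K)\le C\exp(-cN^{1/n}).
\]
\end{theorem}
\begin{proof}
Assume first that the cycles are fixed points. Their basins are open and disjoint, so $T^{-1}(K)$ is a finite union of compact sets $h(Z)$, one in each basin that it meets. Apply Lemma~\ref{lem:poly} to all the coordinates of these maps $h$, with $d$ a small multiple of $N^{1/n}$, and put $p(x)=\pi(x)/x$. If $w\in K$ and $T^{-1}(w)=h(z)$, then
\[
p(T)(w)-T^{-1}(w)=\sum_k\pi_kh(G^kz)-h(z),
\]
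and the bound follows.

In general, by compactness, finitely many cycles are involved. Let $l$ be a common period, and apply the first case to $T^l$ on $T^{l-1}(K)$. Then $p(T^l)\circ T^{l-1}$ is a polynomial in $T$ that approximates $T^{-1}$ on $K$.
\end{proof}

\begin{remark}\label{rem:damping}
Damping makes the theorem applicable to \emph{every} analytic diffeomorphism and every compact $K$. For small $a>0$, the operator $aT$ is a contraction of the closed unit ball into itself, this ball contains $aK$, and $T^{-1}(w)=(aT)^{-1}(aw)$.
\end{remark}

\subsection{Optimality of the Degree}
For matrices, degree $n-1$ gives exact inversion. For nonlinear operators, the dimension necessarily moves to the exponent.

\begin{theorem}\label{thm:lower}
For every $n$ there are an analytic diffeomorphism $T$ of $\RR^n$ that is a contraction, a compact set $K$, and a constant $C$, such that $E_N(T,K)\ge\exp(-CN^{1/n})$ for all $N\ge1$.
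\end{theorem}
\begin{proof}
Let $\omega_j=2^{(j-1)/n}$, $\Lambda=\operatorname{diag}(e^{-\omega_j})$, and
\[
h(z)=z+\eta\Big(\prod_{j=1}^n\frac{1+z_j}{1+z_j^2},\,0,\ldots,0\Big).
\]
The product has a bounded gradient on $\RR^n$. For small $\eta>0$, therefore, $h$ is an analytic diffeomorphism and $T=h\Lambda h^{-1}$ is a contraction. Let $Z=[-\frac12,\frac12]^n$ and $K=h(\Lambda Z)$. All Taylor coefficients of the product are $\pm1$, so the coefficients $b_\alpha$ of the first coordinate of $h$ satisfy $\eta\le|b_\alpha|\le2$.

Let $\deg p\le N$ and $q(x)=1-xp(x)$. The first coordinate of $(T^{-1}-p(T))(h(\Lambda z))$ is
\[
F(z)=\sum_\alpha b_\alpha\,q(e^{-\alpha\cdot\omega})z^\alpha.
\]
Apply Claim~\ref{cla:lagrange} in the appendix with an integer $D=O(N^{1/n})$, and write $m=\max\{|q(e^{-\alpha\cdot\omega})|:\alpha\cdot\omega\le D\}$. It gives $|q(e^{-\alpha\cdot\omega})|\le eD^nm$ for \emph{all} $\alpha$, and also $1=q(0)\le eD^nm$.

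Let $Q_r$ be the polydisc of radius $r$. We obtain $\|F\|_{Q_{3/4}}\le CD^nm$. Since $|\alpha|\le\alpha\cdot\omega$, Cauchy's estimate gives $\|F\|_{Q_{1/4}}\ge\eta4^{-D}m$. The two-constants theorem, applied in one variable at a time, yields $\vartheta=\vartheta(n)\in(0,1)$ such that
\[
\|F\|_{Q_{1/4}}\le\|F\|_Z^{\vartheta}\,\|F\|_{Q_{3/4}}^{1-\vartheta}.
\]
Hence $\|F\|_Z\ge me^{-CD}\ge e^{-CD}/(eD^n)$, as required.
\end{proof}

\section{Polynomials That Do Not Depend on the Operator}
Like the characteristic polynomial of a matrix, the polynomial \eqref{eq:pi} depends on eigenvalues. In this section we remove that dependence.

\subsection{A Universal Inversion Formula}
\begin{theorem}\label{thm:universal}
There is one sequence of polynomials $p_1,p_2,\ldots$ with rational coefficients such that the following hold for every $n$.
\begin{enumerate}
\item There is a Lebesgue-null set $\mathcal N_n$ of $n\times n$ matrices with this property. If $T$ is an analytic diffeomorphism of $\RR^n$ and $v_*$ is an attracting fixed point with $DT(v_*)\notin\mathcal N_n$, then $p_N(T)\to T^{-1}$ uniformly on compact subsets of the basin of $v_*$.
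\item Let $T$ be any $\ell$-Lipschitz analytic diffeomorphism of $\RR^n$ with $T(0)=0$. For almost every $a\in(0,1/\ell)$,
\[
T^{-1}(w)=\lim_{N\to\infty}p_N(aT)(aw),
\]
uniformly on compact subsets of $\RR^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} We use the classical device of Runge approximation outside thin channels. Given $N$, apply Lemma~\ref{lem:sum} with $R=N$ and $d=NB(N)$. Let $\sigma_j=(j+\frac12)\Delta$, define $f$ by \eqref{eq:step}, and put
\[
\gamma=e^{-(N+3)d},\qquad\eta=\exp(-e^d).
\]
Let $\Gamma$ be the union of the circles $|x|=e^{-\sigma_j}$ and the two spiral arcs
\[
\{e^{-s\pm\ii(s+\pi/2)}:-1\le s\le d\}.
\]
This set is connected and reaches outside the disc of radius $2$. The compact set
\[
X=\{x\in\CC:|x|\le2,\ \operatorname{dist}(x,\Gamma)\ge\gamma\}
\]
therefore has a connected complement. It contains the disc $|x|\le e^{-d-1}$, near which $f=0$, and $x^{-N}f$ is holomorphic near $X$. By Runge's theorem there is a polynomial $\pi$, divisible by $x^N$, with $|\pi-f|<\eta$ on $X$. By symmetry we may take it real, and then rational. Define $p_N(x)=\pi(x)/x$.

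Call an invertible matrix with eigenvalues $\lambda_j$ in the open unit disc \emph{regular} if, for all large $N$, every product $\lambda^\alpha$ is at distance at least $2\gamma$ from $\Gamma$.

\emph{Convergence.} Let $DT(v_*)$ be regular. As in Theorem~\ref{thm:main}, it suffices to show that \eqref{eq:split} tends to $H$ uniformly on $Z$, where $H$ is a coordinate of $h$ and $Z$ is compact. Take $D=4d/c$ and $J=\dim\mathcal P_D$, and let $N$ be large.

Cauchy's estimate on $|x|=e^{-d-1}$ gives $|\pi_k|\le\eta e^{(d+1)k}$. The last sum in \eqref{eq:split} is thus at most $C\eta\sum_ke^{(d+1)k-4dk}=O(\eta)$.

Equip $\mathcal P_D$ with the Euclidean norm of the coefficients. The norms of $U$, of $H_{\le D}$, and of evaluation at points of $Z$ are all at most $e^{CD}$. The discs of radius $\gamma$ about the eigenvalues of $U$ lie in $X$. On the boundary of their union,
\[
\|(\zeta-U)^{-1}\|\le\frac{\|\zeta-U\|^{J-1}}{|\det(\zeta-U)|}\le(e^{CD}/\gamma)^J\le\exp(Cd^{n+2}),
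\]
where we used $N\le d$. Integrating over this boundary gives
\[
\|(\pi(U)-f(U))H_{\le D}\|_Z\le\eta\exp(Cd^{n+2})\to0.
\]
Finally, by \eqref{eq:target}, $f(U)H_{\le D}$ is within $e^{-N}$ of $H$ on $Z$.

\emph{Regular matrices.} Let $A$ be invertible with spectral radius less than one. We show that $e^{-u}A$ is regular for almost every $u>0$. Its products of eigenvalues are $e^{-u|\alpha|}\lambda^\alpha$. For $\alpha=0$, the distance to $\Gamma$ is at least $\Delta/4>2\gamma$ when $N$ is large. Among the other indices, only the $O(d^n)$ with $\alpha\cdot\omega\le d+1$ can come within $2\gamma$ of $\Gamma$.

For such an $\alpha$, the product moves along a ray as $u$ varies. It is within $2\gamma$ of $\Gamma$ only if $\alpha\cdot\omega+u|\alpha|$ is within $8\gamma e^d$ of some $\sigma_j$, or of one of the $O(d)$ numbers $s\in[-2,d+1]$ with $\pm(s+\pi/2)\equiv\arg\lambda^\alpha\pmod{2\pi}$. These $u$ form a set of measure $O((L+d)\gamma e^d)=O(e^{-d})$. The total excluded measure at stage $N$ is $O(d^ne^{-d})$, which is summable in $N$. The Borel-Cantelli lemma proves the assertion.

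Regularity is a Borel condition, so part~1 follows by integrating in polar coordinates in the space of matrices. For part~2, $aT$ is a contraction of $\RR^n$ with fixed point $0$, the matrix $aDT(0)$ is regular for almost every $a$, and $T^{-1}(w)=(aT)^{-1}(aw)$.
\end{proof}

The condition $T(0)=0$ is met by subtracting a constant. Claim~\ref{cla:baire} in the appendix shows that no sequence satisfies part~1 without exceptions.

\subsection{A Rate Independent of the Dimension}
If $T$ is one half of the cyclic shift on $\RR^n$ and $v$ is a standard basis vector, then $T^{-1}v$ is orthogonal to $v,Tv,\ldots,T^{n-2}v$. A dimension-free rate thus requires some structure. It turns out that symmetry of the Jacobian at a single point is enough.

For $0<b<1<\ell$, let $\mathcal C(b,\ell)$ consist of the analytic diffeomorphisms $T$, in all dimensions, such that $\|Tv\|\le b\|v\|$ on $\RR^n$, the matrix $DT(0)$ is symmetric, and both $T$ and $T^{-1}$ extend to holomorphic $\ell$-Lipschitz maps on $\{v\in\CC^n:\|\im v\|<1/\ell\}$.

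\begin{theorem}\label{thm:dimfree}
There are $C,c>0$ and polynomials $p_N$ of degree at most $N$, all depending only on $b$ and $\ell$, such that
\[
\|p_N(T)(v)-T^{-1}(v)\|\le CN^{-c}
\]
for every $N\ge1$, every $T\in\mathcal C(b,\ell)$, and every real $v$ with $\|v\|\le1$.
\end{theorem}
\begin{proof}
We have $T^2\in\mathcal C(b^2,\ell^2)$ and $T^{-1}=T^{-2}\circ T$. Passing to $T^2$, we may assume that $\Lambda=DT(0)$ has its spectrum in $[1/\ell,b]$. The two extensions are mutually inverse where $\|\im v\|<\ell^{-2}$. Fix $m\ge1$ such that $\beta=b^{m+1}<1/(2\ell)$. We will interpolate the orbit of $v$ by a bounded holomorphic function on a fixed domain.

\emph{Step 1: approximate complex iterates.} Consider the polynomial maps $\CC^n\to\CC^n$ of degree at most $m$ that vanish at $0$. Norm them by the sum of the suprema of their homogeneous parts on the unit ball. In this proof, $UF$ denotes the Taylor polynomial of degree $m$ of $F\circ T$, and $U_0F=F\circ\Lambda$.

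The operator $U_0$ is diagonalizable, with spectrum in $[\ell^{-m},1]$. Since $\Lambda$ is symmetric and $U_0^tF=F\circ\Lambda^t$, we have $\|U_0^t\|\le1$ for $\re t\ge0$. For smooth $\psi$ with compact support in $(0,\infty)$, Fourier inversion of $\psi\circ\exp$ writes $\psi(U_0)$ as an integral of imaginary powers of $U_0$. So $\|\psi(U_0)\|$ is bounded in terms of $\psi$ alone. In particular, the resolvent of $U_0$ is bounded, independently of $n$, on a fixed contour around $[\ell^{-m},1]$ in the right half-plane.

The operator $U-U_0$ is bounded by Cauchy's estimates, and it raises the order of vanishing at $0$. The Neumann series for the resolvent of $U$ thus has at most $m$ terms. Integrating over the contour shows that $\log U-\log U_0$ is also bounded and raises the order of vanishing. The Dyson series for $\exp(t\log U)$ about $\exp(t\log U_0)$ then has at most $m$ terms, and
\[
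\|U^t\|\le C(1+|t|)^m\qquad(\re t\ge0).
\]

Let $\Phi_t=U^tI$, which is a real map for real $t$. By definition, $\Phi_t\circ T^k$ agrees with $\Phi_{t+k}$ up to order $m$. In addition, $T\circ\Phi_t$ agrees with $\Phi_{t+1}$ up to order $m$. Indeed, each relevant Taylor coefficient of the difference is a finite sum $\sum_{\mu>0}r_\mu(t)\mu^t$ with polynomials $r_\mu$. It vanishes on $\NN$, and hence identically. By the Schwarz lemma, with $a(t)=C(1+|t|)^m$ and $C$ large enough,
\begin{equation}\label{eq:almost}
\|\Phi_t(u)\|\le a(t)\|u\|,\qquad\|T\Phi_t(u)-\Phi_t(Tu)\|\le(a(t)\|u\|)^{m+1}
\end{equation}
whenever $\re t\ge0$ and $a(t)\|u\|\le1$.

\emph{Step 2: interpolation of the orbit.} Write $v_k=T^kv$. Call $(y_j)_{j\ge0}$ a \emph{$t$-orbit} if $y_{j+1}=Ty_j$, $\|y_j\|<\ell^{-2}$, and $\beta^{-j}\|y_j-\Phi_t(v_j)\|$ is bounded. There is at most one $t$-orbit, since two of them satisfy $\|y_0-y_0'\|\le\ell^j\|y_j-y_j'\|\to0$.

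Suppose that an integer $0\le k<\re t$ satisfies $\rho:=b^ka(t-k)<1/(3\ell^3)$. Put $z_j=\Phi_{t-k}(v_{k+j})$. By \eqref{eq:almost}, $\|z_j\|\le\rho$ and $\|z_j-T^{-1}z_{j+1}\|\le\ell\rho\beta^j$. Since $2\ell\beta<1$, induction on $i$ gives
\[
\|T^{-i}z_{j+i}-z_j\|\le2\ell\rho\beta^j\qquad(i,j\ge0).
\]
Consecutive terms of $(T^{-i}z_{j+i})_i$ differ by at most $\ell\rho(\ell\beta)^i$, so this sequence has a limit $y_j$. As $z_j-\Phi_t(v_j)=O(\|v_j\|^{m+1})$, these limits form a $t$-orbit.

Define $g(t)=y_0$. Taking $k=\lceil\re t\rceil-1$, we see that $g$ is defined on
\[
\Omega_0=\{t:\re t>t_0+|\im t|^{1/2}\}
\]
for a large integer $t_0=t_0(b,\ell)$. It is bounded by one and real on the real axis. It is holomorphic, being locally a uniform limit of holomorphic functions. By uniqueness, $g(t+1)=Tg(t)$, and $g(k)=v_k$ for large integers $k$.

Let $i=t_0+3$. For $t$ within a small distance $\eta=\eta(b,\ell)$ of $[-1,t_0+1]$, Cauchy's estimate gives $\|\im g(t+i)\|<\ell^{-i-2}$. So $g(t)=T^{-i}g(t+i)$ extends $g$ to these points. Let $\Omega$ be the union of $\Omega_0$ and this neighborhood. It depends only on $b$ and $\ell$, we have $\|g\|\le\ell^i$ on it, and $g(k)=v_k$ for all integers $k\ge-1$.

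\emph{Step 3: linear recovery.} Let $\mathcal G$ be the Green function of $\Omega$ with pole at $-1$. The harmonic function $u(t)=\re(t^{-1}+t^{-5/4})$ tends to zero at infinity. Far out on $\partial\Omega$, its first term is $O(|t|^{-3/2})$ and its second is asymptotic to $\cos(5\pi/8)|t|^{-5/4}$. Hence $u<0$ on $\partial\Omega\cap\{|t|\ge r\}$ for a large $r$. By compactness, $\mathcal G\ge cu$ on $\Omega\cap\{|t|=r\}$ for some $c>0$. The maximum principle gives $\mathcal G(k)\ge c/k$ for $k>r$.

Consequently, a bounded holomorphic $\psi:\Omega\to\CC$ that vanishes at $0,\ldots,N$ satisfies
\[
|\psi(-1)|\le\exp\Big(-\sum_{k=0}^N\mathcal G(k)\Big)\|\psi\|_\Omega\le CN^{-c}\|\psi\|_\Omega.
\]
We finish by the standard duality argument of optimal recovery \cite{mr}. Extend evaluation at $-1$ from this subspace to all bounded holomorphic functions, keeping its norm. The extension differs from evaluation at $-1$ by a combination of the evaluations at $0,\ldots,N$. Thus there are numbers $p_{N,k}$ with
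\[
\Big|\psi(-1)-\sum_{k=0}^Np_{N,k}\psi(k)\Big|\le CN^{-c}\|\psi\|_\Omega
\]
for every bounded holomorphic $\psi$. Apply this to $\psi=e^\top g$ for all real unit vectors $e$, and take real parts.
\end{proof}

\section{A Characterization of Polynomial Invertibility}
We now show that without damping, the assumption on the dynamics cannot be dropped. The obstruction comes from the following lemma, whose proof is a Wiener-Hopf factorization, as in classical prediction theory.

\begin{lemma}\label{lem:wh}
Let $e=(e_k)_{k\in\ZZ}$ be a bounded sequence, not identically zero, that decays exponentially as $k\to+\infty$. Then
\[
c(e):=\inf_{q\in\RR[x],\ q(0)=1}\ \sup_{k\in\ZZ}\Big|\sum_jq_je_{k+j}\Big|>0.
\]
\end{lemma}
\begin{proof}
The function $F(\zeta)=\sum_ke_k\zeta^{-k}$ is holomorphic and not identically zero on an annulus $\beta<|\zeta|<1$. The sums in the statement are the Laurent coefficients of $qF$. Near a circle $|\zeta|=r$ that is free of zeros, write $F=\zeta^\nu\exp(\varphi_++\varphi_-)$, where $\nu\in\ZZ$, $\varphi_+$ is holomorphic on $|\zeta|\le r$, and $\varphi_-$ is holomorphic on $r\le|\zeta|\le\infty$. Since $r<1$, the expansion $\exp(-\varphi_-)=\sum_{j\ge0}w_j\zeta^{-j}$ has $\sum_j|w_j|<\infty$. Comparing the coefficients of $\zeta^\nu$ in
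\[
\zeta^\nu q\exp(\varphi_+)=\exp(-\varphi_-)\,qF
\]
gives $|\exp\varphi_+(0)|\le c(e)\sum_j|w_j|$.
\end{proof}

For a compact set $V$ with $T(V)\subseteq V$, write $V_\infty=\bigcap_{k\ge0}T^k(V)$. This set satisfies $T(V_\infty)=V_\infty$, and it is connected if $V$ is.

\begin{claim}\label{cla:merge}
Let $T$ be a homeomorphism of $\RR^n$. If $V_\infty$ contains points $u\ne v$ such that $\|T^ku-T^kv\|\to0$ exponentially, then $T$ is not polynomially invertible on $V$.
\end{claim}
\begin{proof}
Let $e$ be a nonzero coordinate of the sequence $(T^ku-T^kv)_{k\in\ZZ}$. For $q(x)=1-xp(x)$ we have $q(T)=(T^{-1}-p(T))\circ T$. Both two-sided orbits lie in $V$, so $c(e)\le2\|p(T)-T^{-1}\|_V$.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $T$ be an analytic diffeomorphism of $\RR^n$, and let $V$ be compact and connected, with $T(V)\subseteq V$.
\begin{enumerate}
\item If $V$ contains an attracting fixed point $v_*$, then $T$ is polynomially invertible on $V$ iff every orbit in $V$ converges to $v_*$.
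\item Let $V$ be the closed unit ball. The space of $C^1$ embeddings of $V$ into its interior has an open and dense subset $\mathcal O$ with the following property. If $T|_V\in\mathcal O$, then $T$ is polynomially invertible on $V$ iff $V$ lies in the basin of an attracting fixed point.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts, sufficiency is Theorem~\ref{thm:main}.

For part~1, if some orbit does not converge to $v_*$, then $V_\infty\ne\{v_*\}$. Being connected, $V_\infty$ contains another point of the basin of $v_*$, and Claim~\ref{cla:merge} applies.

For part~2, let $\mathcal O_1$ consist of the embeddings for which $V$ lies in the basin of an attracting fixed point. Let $\mathcal O_2$ consist of those with a non-periodic point of transverse intersection between a stable and an unstable manifold of hyperbolic periodic points. Both sets are open. Such an intersection point lies in $V_\infty$ and is exponentially asymptotic to a periodic point, so Claim~\ref{cla:merge} applies on $\mathcal O_2$. It remains to show that $\mathcal O=\mathcal O_1\cup\mathcal O_2$ is dense.

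By the disc theorem \cite[Theorem~8.3.1]{hirsch}, a smooth embedding of $V$ into its interior has the form $v\mapsto\Theta(Qv/2)$, where $Q$ is orthogonal and $\Theta$ is a diffeomorphism with compact support in the interior of $V$. This formula defines a diffeomorphism of the sphere $\RR^n\cup\{\infty\}$. For every $C^1$-close diffeomorphism, the only periodic point outside $V$ is a repelling fixed point near $\infty$.

By a theorem of Crovisier \cite{crovisier}, every diffeomorphism of a closed manifold can be $C^1$-approximated by one that has a transverse homoclinic point or is Morse-Smale. In the first case, the saddle involved lies in $V$, and the restriction to $V$ is in $\mathcal O_2$. In the second case, there are finitely many periodic points, all hyperbolic, and every point is a transverse intersection of a stable and an unstable manifold. If the connected set $V_\infty$ is not a singleton, it contains a non-periodic point, and the restriction is in $\mathcal O_2$. Otherwise, $V_\infty$ is a hyperbolic fixed point with a trivial unstable manifold, and the restriction is in $\mathcal O_1$.
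\end{proof}

Restrictions of analytic diffeomorphisms are dense in this space of embeddings, by Whitney's approximation theorem applied to $v\mapsto\Theta(Qv/2)$. Thus $\mathcal O$ is open and dense among them as well.

For chaotic operators, weakening the norm does not help.

\begin{theorem}\label{thm:entropy}
Let $T$ be a smooth diffeomorphism of $\RR^n$, and let $\mu$ be a compactly supported, ergodic, invariant probability measure with positive entropy. Then $\inf_p\|p(T)-T^{-1}\|_{L^2(\mu)}>0$.
\end{theorem}
\begin{proof}
By the disc theorem, the restriction of $T$ to a large ball extends to a diffeomorphism of the sphere. Apply the results of Ledrappier, Strelcyn and Young to its inverse (\cite{ls}, and \cite[Lemma~3.1.1 and Corollary~5.3]{ly}). They provide a measurable partition $\xi$ with three properties. The partitions $T^k\xi$ increase to the partition into points. The entropy of $\mu$ equals $H_\mu(T\xi\mid\xi)$. Almost every atom $\xi(v)$ lies in an iterate of a local stable manifold, so $\operatorname{diam}T^k(\xi(v))\to0$ exponentially.

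Let $\mathbb E_k$ be the conditional expectation given $T^k\xi$. For a coordinate function $\phi$, put $e_k=(\mathbb E_1-\mathbb E_0)(\phi\circ T^k)$. Both terms are averages over subsets of $\xi(v)$. So for almost every $v$, the sequence $e(v)=(e_k(v))_{k\in\ZZ}$ is bounded and decays exponentially as $k\to+\infty$. By invariance, every $\psi\in L^2(\mu)$ satisfies
\[
\|(\mathbb E_{k+1}-\mathbb E_k)\psi\|=\|(\mathbb E_1-\mathbb E_0)(\psi\circ T^k)\|.
\]
If $e=0$ almost everywhere for all coordinates, then $\phi=\mathbb E_0\phi$ for all of them. Then $\xi$ is the partition into points and the entropy is zero. We may therefore choose $\phi$ with $e\ne0$ on a set of positive measure.

Let $q(x)=1-xp(x)$ and $\psi=\sum_jq_j\,\phi\circ T^j$. By orthogonality of the projections $\mathbb E_{k+1}-\mathbb E_k$ and Lemma~\ref{lem:wh},
\[
\|p(T)-T^{-1}\|_{L^2(\mu)}^2\ge\|\psi\|^2\ge\int\sum_{k\in\ZZ}\Big|\sum_jq_je_{k+j}\Big|^2d\mu\ge\int c(e(v))^2\,d\mu(v)>0.
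\]
The last integrand is measurable, since the infimum defining it may be taken over rational polynomials. The integral does not depend on $p$.
\end{proof}

\section{Test Cases}\label{sec:tests}
Networks with activations such as $\tanh$, softplus and GELU are analytic. When such a network is a diffeomorphism, the previous results apply directly. We next consider networks that are not invertible or not analytic. Since the Moore-Penrose inverse need not be a polynomial even in a matrix, the appropriate targets are the Drazin and left-Drazin inverses \cite{gg}.

\subsection{An Autoencoder}
The Drazin inverse of $T$, if it exists, is the unique operator $X$ with $XT=TX$, $XTX=X$, and $XT^{m+1}=T^m$ for some $m\ge1$. For an autoencoder, the rate depends on the latent dimension $r$ in place of $n$.

\begin{claim}
Let $T=FP$, where $P:\RR^n\to\RR^r$ is continuous, $F:\RR^r\to\RR^n$ is analytic, and $S=PF$ is an analytic diffeomorphism. Let $K$ be compact, with $P(K)$ in the basin of an attracting fixed point of $S$. Then $T$ has a Drazin inverse $T^{\mathrm D}$, and there are $C,c>0$ and polynomials $p_N$ of degree at most $N$ with
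\[
\|p_N(T)-T^{\mathrm D}\|_K\le C\exp(-cN^{1/r}).
\]
\end{claim}
\begin{proof}
We have $T^k=FS^{k-1}P$ for $k\ge1$. It follows that $T^{\mathrm D}=FS^{-2}P$, with $m=1$, as in Cline's formula for matrices. Let $h$ put $S$ in normal form. Apply Lemma~\ref{lem:poly} to the coordinates of $F\circ h$, with $h(Z)=S^{-2}P(K)$. Since $x^2$ divides $\pi$, the resulting approximation $\sum_k\pi_kFS^{k-2}P$ equals $\sum_k\pi_kT^{k-1}$.
\end{proof}

\subsection{A Non-Injective Network}
A left-Drazin inverse \cite{gg} is only required to satisfy $XT^{m+1}=T^m$. It can be approximated with no global invertibility assumption.

\begin{claim}
Let $T:\RR^n\to\RR^n$ be continuous, and analytic near an attracting fixed point with an invertible Jacobian. For every compact $K$ in the basin, there are $m\ge1$, $C,c>0$ and polynomials $p_N$ of degree at most $N$ with
\[
\|p_N(T)\circ T^{m+1}-T^m\|_K\le C\exp(-cN^{1/n}).
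\]
\end{claim}
\begin{proof}
Let $Z$ be a small closed ball about $0$, so that $Z^*=Z$ lies in the domain of the local map $h$. Choose $m$ with $T^m(K)\subseteq h(Z)$, and apply Lemma~\ref{lem:poly} to the coordinates of $h$.
\end{proof}

\subsection{A ReLU Network}
\begin{claim}\label{cla:relu}
Let $V\subseteq\RR^n$, and let $T:V\to V$ agree with an affine map $A$ on $T^m(V)$ for some $m$. If $p_N(T)\circ T\to I$ pointwise on $V$ for some polynomials $p_N$, then $T=A$ on all of $V$.
\end{claim}
\begin{proof}
Let $\chi$ be the characteristic polynomial of the linear part of $A$. Then $x^m(x-1)\chi(x)$ is a vanishing polynomial of $T$. The span of $T,T^2,\ldots$ is therefore finite-dimensional, and thus closed under pointwise limits. Hence $q(T)=0$ for some $q$ with $q(0)=1$.

For $v\in V$, the sequence $e_k=T^{k+1}v-A(T^kv)$ satisfies $\sum_jr_je_{k+j}=0$ for all $k\ge0$, where $r(x)=(1-x)q(x)$. It vanishes for $k\ge m$, and $r_0=1$. Backward induction gives $e_0=0$.
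\end{proof}

Consider a ReLU network with an attracting fixed point at which no pre-activation is zero. The network is affine near that point, so the claim applies on every compact, forward-invariant subset of the basin. Polynomial inversion there is possible only if the network is affine on the whole set. The same holds for a $C^\infty$ contraction that is linear near its fixed point, so analyticity cannot be replaced by smoothness in Theorem~\ref{thm:main}.

\section{Discussion and Conclusion}
Whether a nonlinear operator can be inverted by a linear combination of its iterates depends on its regularity and on its dynamics. For analytic diffeomorphisms whose orbits converge to attracting cycles, the answer is positive. Degree $O(\log^n(1/\epsilon))$ suffices and is in general necessary, and apart from a null set of Jacobians at the fixed point, the coefficients can be fixed in advance. Orbits that merge exponentially inside the attractor make the answer negative. So do positive entropy and, for a non-affine operator, an affine piece around the fixed point.

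Our results concern exact arithmetic. The bound \eqref{eq:coeff} allows coefficients of size $\exp(O(\log^{n+1}(1/\epsilon)))$, and we make no claim of stability under a fixed level of noise. We also give no degree bound for the sequence of Theorem~\ref{thm:universal}. The characterization leaves open the operators outside $\mathcal O$ that have no attracting fixed point, for example, those whose orbits converge slowly to a neutral one.

\appendix
\section{Additional Claims}
\begin{claim}\label{cla:lagrange}
Let $\omega_j=2^{(j-1)/n}$ for $1\le j\le n$. There is $c_0>0$ such that for every large integer $D$ and every polynomial $q$ of degree less than $c_0D^n$,
\[
\max_{0\le x\le e^{-D}}|q(x)|\le eD^n\max_{\alpha\cdot\omega\le D}|q(e^{-\alpha\cdot\omega})|.
\]
\end{claim}
\begin{proof}
If $\alpha\ne\alpha'$ have weights at most $D$, then $(\alpha-\alpha')\cdot\omega$ is a nonzero algebraic integer in $\mathbb Q(2^{1/n})$, whose conjugates have modulus at most $4D$. The two weights thus differ by at least $(4D)^{1-n}$. Every interval $[k,k+1)\subset[D/2,D]$ contains at least $m_*=\lceil D/(4n)\rceil^{n-1}$ weights: choose $\alpha_2,\ldots,\alpha_n<D/(4n)$ freely, and then $\alpha_1$. For $m\le m_*$, taking every $\lfloor m_*/m\rfloor$-th weight gives $m$ weights with gaps at least $c_1/m$, where $c_1=(16n)^{1-n}/2$.

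Let $C_1=\log(4e/c_1)$, and fix an integer $b\ge2C_1+4$. For $1\le l\le D/(2b)$, select in this way a block of $m_l=\min\{2^{l-1},m_*\}$ weights in $[D-lb,D-lb+1)$. For large $D$, the total number selected is between $c_0D^n$ and $D^n$. We interpolate $q$ at the corresponding nodes $e^{-s}$. On $[0,e^{-D}]$, the Lagrange basis polynomial of the node $e^{-s}$ is bounded by $e^{-\Sigma}$, where
\[
\Sigma=\sum_{s'\ne s}\log|e^{s'-s}-1|.
\]
It suffices to show that $\Sigma\ge-1$.

Let $s$ be in block $l$, with $a$ weights of that block below it and $a'$ above it. The product of $|e^{s'-s}-1|$ over these weights is at least
\[
\Big(\frac{c_1}{2m_l}\Big)^{m_l-1}a!\,a'!\ge e^{-C_1(m_l-1)}.
\]
The blocks $l+j$ with $j\ge1$ contribute at least $-2m_l\sum_{j\ge1}2^je^{1-jb}\ge-m_l$ to $\Sigma$. For $l=1$, this gives $\Sigma\ge-1$. For $l\ge2$, the earlier blocks contain at least $m_l/2$ weights, each contributing at least $b-2$, so $\Sigma\ge0$.
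\end{proof}

\begin{claim}\label{cla:baire}
No sequence of polynomials satisfies $p_N(T)\to T^{-1}$ pointwise for all analytic diffeomorphisms of $\RR^4$ with a globally attracting fixed point.
\end{claim}
\begin{proof}
For $0<|\lambda|<1$ and an entire function $F$, consider the operator
\[
T(z,y)=\big(\lambda z,\ F(\lambda z)+(y-F(z))/2\big)
\]
on $\CC^2=\RR^4$. It is analytically conjugate to $(z,y)\mapsto(\lambda z,y/2)$, and $T^k(1,F(1))=(\lambda^k,F(\lambda^k))$ for $k\in\ZZ$. A sequence as in the statement would satisfy $\sum_kp_{N,k}F(\lambda^k)\to F(1/\lambda)$ for all $\lambda$ and $F$.

These sums are continuous on the product of the punctured disc and the Fr\'echet space of entire functions. By Baire's theorem, they are uniformly bounded on a nonempty open set $O\times O'$. By linearity in $F$, for each $j$ the numbers $p_N(\lambda^j)$ are bounded uniformly in $N$ and $\lambda\in O$. For large $j$, the set $\{\lambda^j:\lambda\in O\}$ contains a circle about $0$. On that circle $p_N(x)\to1/x$ boundedly, which contradicts $\oint p_N(x)\,dx=0$.
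\end{proof}

\begin{thebibliography}{99}
\bibitem{drazin} M.~P. Drazin, Pseudo-inverses in associative rings and semigroups. Amer. Math. Monthly 65 (1958).
\bibitem{gg} E.~Gofer and G.~Gilboa, Generalized inversion of nonlinear operators. arXiv:2111.10755.
\bibitem{fm} J.-P. Furter and S.~Maubach, Locally finite polynomial endomorphisms. J. Pure Appl. Algebra 211 (2007).
\bibitem{beauduin} K.~Beauduin, Explicit expressions for iterates of power series. arXiv:2409.09809.
\bibitem{sidi} A.~Sidi, \emph{Practical Extrapolation Methods}. Cambridge University Press (2003).
\bibitem{mezic} I.~Mezi\'c, Spectrum of the Koopman operator, spectral expansions in functional spaces, and state-space geometry. J. Nonlinear Sci. 30 (2020).
\bibitem{kk} P.~Koltai and P.~Kunde, A Koopman-Takens theorem: linear least squares prediction of nonlinear time series. Comm. Math. Phys. 405 (2024).
\bibitem{behrmann} J.~Behrmann, W.~Grathwohl, R.~T.~Q. Chen, D.~Duvenaud and J.-H. Jacobsen, Invertible residual networks. ICML (2019).
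\bibitem{sternberg} S.~Sternberg, Local contractions and a theorem of Poincar\'e. Amer. J. Math. 79 (1957).
\bibitem{arnold} V.~I. Arnold, \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd edn. Springer (1988).
\bibitem{hardy} G.~H. Hardy, \emph{Divergent Series}. Oxford University Press (1949).
\bibitem{mr} C.~A. Micchelli and T.~J. Rivlin, A survey of optimal recovery. In: \emph{Optimal Estimation in Approximation Theory}. Plenum (1977).
\bibitem{hirsch} M.~W. Hirsch, \emph{Differential Topology}. Springer (1976).
\bibitem{crovisier} S.~Crovisier, Birth of homoclinic intersections: a model for the central dynamics of partially hyperbolic systems. Ann. of Math. 172 (2010).
\bibitem{ls} F.~Ledrappier and J.-M. Strelcyn, A proof of the estimation from below in Pesin's entropy formula. Ergodic Theory Dynam. Systems 2 (1982).
\bibitem{ly} F.~Ledrappier and L.-S. Young, The metric entropy of diffeomorphisms, Part~I. Ann. of Math. 122 (1985).
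\end{thebibliography}

\end{document}
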